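# Rank estimation of tail dependence: the arithmetic limits of threshold selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $n^{o(1)}$, the smallest mean squared error that any choice of threshold can give to the rank estimator of the tail dependence coefficient, even when the choice uses both the data and the true value. We assume independent observations, a smooth tail-dependent copula, and a positive bias of polynomial order. The rate involves a persistence exponent $\kappa$ of the copula and, because the estimator is a fraction, the rational approximations of the true coefficient. If $k_*$ is the threshold balancing bias and variance, the rate is $k_*^{-1-\kappa}$ for a rational coefficient and $k_*^{-\min(3,1+2\kappa/3)}$ for almost every coefficient. Near a simple fraction, it can deteriorate to $k_*^{-\min(2,1+\kappa/2)}$. One formula covers all values. In particular, no single-threshold rule reaches the rate $1/n$ uniformly on an interval of Gumbel parameters below $3/2$, whereas an average over thresholds does on compact intervals. For a Clayton parameter below $1/2$, averages fail too.

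## 1 Introduction

The tail dependence coefficient (TDC) summarizes the risk that two variables are extreme at the same time. In finance and hydrology, it is commonly estimated by counting the observations whose two ranks are at most $k$, and dividing by $k$. The user has to choose this threshold $k$.

Frahm et al. (2005) look for a plateau in the sequence of estimates and average over it. Garcin and Nicolas (2021) derive the asymptotic mean squared error (MSE) of the estimator and of its averages, and minimize it after plugging in a Clayton or a Gumbel copula. Gijbels et al. (2022) also minimize an asymptotic MSE. These last two works aim at the best *deterministic* threshold. A selected threshold is random, however, so their formulas do not bound its error from below. How far could any rule go, in particular when the Clayton or Gumbel model is exactly true?

Existing lower bounds answer a different question. Drees and Huang (1998) give the best rates for tail dependence over large nonparametric classes. Carpentier and Kim (2015), Boucheron and Thomas (2015), and Lederer et al. (2025) study adaptation to such classes for the tail index. These results do not limit the error at a given copula, or within a parametric family. The relevant benchmark there is the threshold that is best *for the observed sample*. This idea is classical for bandwidths (Hall and Marron, 1987), and Belzile and Davison (2026) use it in simulations of univariate extremes.

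We compute the rate of this benchmark for the TDC, for smooth tail-dependent copulas with a positive polynomial bias. There are two obstacles to accuracy. First, the estimates may stay on one side of the TDC over a long range of thresholds. The probability of this event is governed by a Gaussian persistence exponent, as in the work of Dembo et al. (2002) on random polynomials without real zeros. Second, the estimate is a fraction with denominator $k$, so it may cross the TDC without coming close to it. This obstacle makes the rate depend on the arithmetic of the TDC, and it separates single thresholds from averages.

Section 2 sets the framework. Section 3 gives the smallest attainable errors, and Section 4 deduces minimax rates for the Clayton and Gumbel families. Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Tail dependence and its estimation

### 2.1 The estimator

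Let $(U_j,V_j)$, $1\le j\le n$, be independent pairs with copula $C$. Only ranks will be used, so we take the margins to be uniform. With $\delta(u)=C(u,u)$, the lower TDC is $\lambda=\lim_{u\to0}\delta(u)/u$. Its estimator is
$$\widehat\lambda_k=N_k/k,\qquad 1\le k\le n,$$
where $N_k$ counts the pairs whose two ranks are at most $k$. The upper tail reduces to the lower one by reflecting the data.

A *selection* is an estimator $\widehat\lambda_{\widehat k}$ with an arbitrary random index $\widehat k$. An *average* is a convex combination of the $\widehat\lambda_k$ with arbitrary random weights. Since $\widehat\lambda_n=1$, the smallest MSEs in these two classes, for rules allowed to know $\lambda$, are
$$\mathcal R_{\rm sel}=\mathbb E\Big[\min_k(\widehat\lambda_k-\lambda)^2\Big],\qquad \mathcal R_{\rm av}=\mathbb E\Big[\big(\min_k\widehat\lambda_k-\lambda\big)_+^2\Big].$$

### 2.2 Assumptions

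We assume the following, for some $\rho>0$ and $A>1$.

- **(A1)** $C(ux,uy)/u\to\Lambda(x,y)$ as $u\to0$, for all $x,y\ge0$.
- **(A2)** $u^\rho/A\le\delta(u)/u-\lambda\le Au^\rho$ for $u\in(0,1]$.
- **(A3)** $C$ has continuous partial derivatives on $(0,1)^2$. There are $h_1,h_2\ge1/A$ such that $|\partial_iC(u,v)-h_i|\le A(u^\rho+|v/u-1|)$ whenever $1/2\le v/u\le2$.
- **(A4)** $C$ has a density. For $0<v\le2u\le1/A$, the function $H=-\ln(1-\partial_2C)$ satisfies $u|\partial_1H|+u^2|\partial_1^2H|\le A$. The same holds with the two coordinates exchanged.

It follows that $h_1+h_2=\lambda\in(0,1)$. For small $k/n$, the asymptotic MSE of Garcin and Nicolas (2021) is then of order $1/k+(k/n)^{2\rho}$. Its minimum is of order $1/k_*$, where
$$k_*=n^{2\rho/(2\rho+1)}.$$
We also put $\varepsilon_n=k_*^{-1/2}(\ln n)^{-2}$.

The copula may vary with $n$, provided that $A$ is fixed, the convergence in (A1) is uniform in $n$, and $\Lambda,h_1,h_2,\rho$ converge, with $\lim\rho>0$. All Gaussian quantities below then refer to the limit.

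### 2.3 The persistence exponent

Let $\nu$ be the measure on $[0,\infty]^2\setminus\{(\infty,\infty)\}$ with distribution function $\Lambda$ and Lebesgue margins. Let $W$ be a Gaussian white noise with control measure $\nu$, and define
$$G(s)=W(f_s),\qquad f_s(x,y)=\mathbf 1\{x\le s,\,y\le s\}-h_1\mathbf 1\{x\le s\}-h_2\mathbf 1\{y\le s\}.$$
This is the diagonal of the usual limit of the empirical tail copula (Schmidt and Stadtmüller, 2006). For $s\le t$, its covariance, computed in Appendix B, is
$$\mathbb E[G(s)G(t)]=h_1(1-h_2)\big(s-\Lambda(s,t)\big)+h_2(1-h_1)\big(s-\Lambda(t,s)\big).\tag{1}$$
Hence $e^{-t/2}G(e^t)$ is a continuous stationary process with nonnegative correlations.

Slepian's (1962) inequality states that raising the correlations of a centred Gaussian process raises its probability of staying positive. It makes $\ln\mathbb P(G>0\text{ on }[1,e^t])$ superadditive in $t$, and this quantity is finite for small $t$ by continuity. There is therefore a finite $\kappa$ such that
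$$\mathbb P(G>0\text{ on }[1,L])=L^{-\kappa+o(1)},\qquad L\to\infty.$$

**Proposition 1.** *Assumptions (A1)–(A4) hold, uniformly on compact parameter sets, in the two following cases.*

*(a) The lower tail of the Clayton copula, $\theta>0$. Here $\lambda=2^{-1/\theta}$, $\rho=\theta$, and $\frac1{2(1-\lambda)}\le\kappa\le\theta+\frac12$.*

*(b) The upper tail of the Gumbel copula, $\theta>1$. Here $\lambda=2-2^{1/\theta}$, $\rho=1$, and $\frac1{2(1-\lambda)}\le\kappa\le\theta-\frac12$.*

Appendix B contains the proof.

## 3 Smallest attainable error

### 3.1 Averages over thresholds

**Theorem 1.** *Under (A1)–(A3), uniformly in $\varepsilon\in[0,\varepsilon_n]$,*
$$\mathbb P\big(\widehat\lambda_k>\lambda+\varepsilon\text{ for all }1\le k\le n\big)=k_*^{-\kappa+o(1)}.$$
*Moreover, $\mathcal R_{\rm av}=k_*^{-1-\kappa+o(1)}$.*

Appendix C contains the proof. The lower bound on the MSE applies to every average, and so to all the plug-in estimators of Garcin and Nicolas (2021). By the first statement, it also applies to the plateau-finding algorithm, which returns either an average or zero.

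### 3.2 A single threshold

Write $\|x\|$ for the distance from $x$ to the nearest integer. For $\varepsilon\in(0,1)$, let $q$ be the smallest positive integer with $\|q\lambda\|\le\varepsilon^{1/3}$. Dirichlet's theorem gives $q\le\varepsilon^{-1/3}$. Let $p$ be the integer nearest to $q\lambda$, so that $p/q$ is a reduced fraction, and put $\Delta=|\lambda-p/q|$. Define
$$T(\varepsilon)=\begin{cases}q^2&\text{if }\Delta\le\varepsilon,\\[4pt] \max\Big(\varepsilon^{-2/3},\ \dfrac1{q\sqrt{\varepsilon\Delta}}\Big)&\text{if }\Delta>\varepsilon.\end{cases}$$
In all cases, $1\le T(\varepsilon)\le1/\varepsilon$.

**Theorem 2.** *Under (A1)–(A4), uniformly in $\varepsilon\in(0,\varepsilon_n]$,*
$$\mathbb P\Big(\min_k|\widehat\lambda_k-\lambda|>\varepsilon\Big)=n^{o(1)}\min\Big(1,\frac{T(\varepsilon)}{k_*}\Big)^{\kappa}.$$
*Moreover,*
$$\mathcal R_{\rm sel}=n^{o(1)}\sup_{0<\varepsilon\le\varepsilon_n}\varepsilon^2\min\Big(1,\frac{T(\varepsilon)}{k_*}\Big)^{\kappa}.\tag{2}$$

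Appendix D contains the proof. Informally, $T(\varepsilon)$ is the threshold beyond which the estimates can no longer cross $\lambda$ without coming within $\varepsilon$ of it. If a simple fraction $p/q$ lies within $\varepsilon$ of $\lambda$, the estimator takes this exact value after about $q^2$ thresholds. If such a fraction lies just outside the window, it delays success instead, because every other fraction $j/k$ is at least $1/(qk)$ away from it.

For a fixed irrational $\lambda$, let $\mu\in[2,\infty]$ be its irrationality exponent. This is the supremum of the $\mu'$ such that $|\lambda-p/q|<q^{-\mu'}$ for infinitely many fractions.

**Proposition 2.** *Let $C$ be a fixed copula satisfying (A1)–(A4).*

*(a) If $\lambda$ is rational, then $\mathcal R_{\rm sel}=k_*^{-1-\kappa+o(1)}$.*

*(b) If $\lambda$ is irrational and $\mu\le3$, then $\mathcal R_{\rm sel}=k_*^{-\min(3,\,1+2\kappa/3)+o(1)}$.*

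*(c) If $\mu>3$, then, with $\beta=1-1/\mu$,*
$$\liminf_{n\to\infty}\frac{-\ln\mathcal R_{\rm sel}}{\ln k_*}=\min\Big(\frac2\beta,\ 1+\kappa\Big(1-\frac\beta2\Big)\Big).$$

Appendix E contains the proof. Case (b) covers almost every $\lambda$, and every algebraic irrational by Roth's (1955) theorem. A Clayton or Gumbel copula with rational $\theta$ thus always falls under (a) or (b).

## 4 Minimax selection in the Clayton and Gumbel families

Case (c) is exceptional for a fixed copula. Its mechanism nevertheless determines the minimax rate, because every interval contains simple fractions. Define, as functions of $\theta$,
$$e_0=\frac{2\rho}{2\rho+1},\qquad e_{\rm sel}=e_0\min\Big(2,1+\frac\kappa2\Big),\qquad e_{\rm av}=e_0(1+\kappa).$$

**Theorem 3.** *Let $\Theta$ be a compact interval of positive length in either family of Proposition 1, and let $e=\inf_\Theta e_{\rm sel}$. Then $\sup_\Theta\mathcal R_{\rm sel}=n^{-e+o(1)}$. For thresholds $\widehat k$ computed from the data alone,*
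$$\inf_{\widehat k}\ \sup_{\theta\in\Theta}\ \mathbb E\big[(\widehat\lambda_{\widehat k}-\lambda)^2\big]=\begin{cases}n^{-e+o(1)}&\text{if }e\le1,\\ O(1/n)&\text{if }e>1.\end{cases}$$
*The same statements hold for averages, with $\mathcal R_{\rm av}$ and $e=\inf_\Theta e_{\rm av}$.*

Appendix F contains the proof. Table 1 evaluates the exponents at some of the parameters used by Garcin and Nicolas (2021).

| Copula | $\theta$ | $\kappa$ | $e_0$ | $e_{\rm sel}$ | $e_{\rm av}$ |
|---|---|---|---|---|---|
| Clayton | 0.1 | [0.50, 0.60] | 1/6 | [0.20, 0.22] | [0.25, 0.27] |
| Clayton | 0.5 | [0.66, 1] | 1/2 | [0.66, 0.75] | [0.83, 1] |
| Clayton | 1.5 | [1.35, 2] | 3/4 | [1.25, 1.50] | [1.76, 2.25] |
| Gumbel | 1.1 | [0.56, 0.60] | 2/3 | [0.85, 0.87] | [1.04, 1.07] |
| Gumbel | 1.5 | [0.85, 1] | 2/3 | [0.95, 1] | [1.23, 1.34] |
| Gumbel | 2 | [1.20, 1.50] | 2/3 | [1.06, 1.17] | [1.47, 1.67] |

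*Table 1: Bounds from Proposition 1, rounded outwards. An exponent below 1 excludes the rate $1/n$.*

In the Gumbel family, $e_{\rm sel}<1$ for $\theta<3/2$, while $e_{\rm av}>1$ for every $\theta$. Averaging then improves the minimax rate itself. In the Clayton family,
$$e_{\rm av}\le\frac{\theta(2\theta+3)}{2\theta+1}.$$
This is below 1 for $\theta<1/2$ and tends to 0 with $\theta$. No average has a polynomial rate uniformly over the whole Clayton family.

## 5 Discussion and conclusion

Under our assumptions, a random threshold can improve on the bias–variance optimum by a power of $n$. We have identified this power in terms of $\kappa$ and of the rational approximations of $\lambda$. When dependence is weak, the gain falls short of the parametric rate even if the model is known. Further progress then requires estimators that can leave the range of the $\widehat\lambda_k$, such as parametric estimators or the bias corrections of Fougères et al. (2015).

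The results have three limitations. They identify exponents and not constants, and we bound $\kappa$ without giving a closed form. They exclude tail independence and negative bias. Finally, the rules attaining Theorem 3 rely on a parametric pilot estimator. They show that the lower bounds are sharp, and we do not claim that they are robust to misspecification.

## Appendix A. Preliminary bounds

An event is *negligible* if its probability is $O(e^{-c\ln^2n})$ for some $c>0$. Put $D_k=N_k-\lambda k$.

We rescale the sample to the points $(nU_j,nV_j)$. Their mean measure has Lebesgue margins and distribution function $\Lambda_n(x,y)=nC(x/n,y/n)$. Let $x_k$ and $y_k$ be the $k$-th smallest abscissa and ordinate. Let $Z(x,y)$ be the centred number of points in $[0,x]\times[0,y]$, where $x$ or $y$ may be infinite, and set
$$Y(x,y)=Z(x,y)-h_1Z(x,\infty)-h_2Z(\infty,y).$$

**Bias and fluctuations.** Assumption (A2) reads
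$$A^{-1}(k/k_*)^{\rho+1/2}\le k^{-1/2}\big(\Lambda_n(k,k)-\lambda k\big)\le A(k/k_*)^{\rho+1/2}.\tag{3}$$
Moving the corner of the rectangle from $(k,k)$ to $(x_k,y_k)$ shows that
$$|N_k-\Lambda_n(k,k)|\le|Z(k,k)|+|Z(k,\infty)|+|Z(\infty,k)|.\tag{4}$$
By Bernstein's inequality, outside a negligible event,
$$|N_k-\Lambda_n(k,k)|+|x_k-k|+|y_k-k|\le\sqrt k\ln n\quad\text{for all }k\ge\ln^3n.\tag{5}$$
Together, (3) and (5) give
$$\min_k|\widehat\lambda_k-\lambda|=O(k_*^{-1/2}\ln n),\qquad \widehat\lambda_k>\lambda+\varepsilon_n\ \text{ for all }k\ge k_*\ln^3n.\tag{6}$$

We have $N_k=\Lambda_n(x_k,y_k)+Z(x_k,y_k)$, $Z(x_k,\infty)=k-x_k$ and $Z(\infty,y_k)=k-y_k$. If $|x_k-k|,|y_k-k|\le d\le k/4$, assumption (A3) therefore yields
$$D_k=\Lambda_n(k,k)-\lambda k+Y(x_k,y_k)+O\big(d(k/n)^\rho+d^2/k\big).\tag{7}$$

**Poissonization.** Apart from (6), we only use points in a region $\{x\wedge y\le t\}$ with $t=o(n)$. Let $a$ be its mean count. On this region, the density of the sample with respect to the Poisson process with the same mean measure is
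$$\mathbb P\big(\mathrm{Poisson}(n-a)=n-l\big)\big/\mathbb P\big(\mathrm{Poisson}(n)=n\big),$$
where $l$ is the observed count. By Stirling's formula, this density is bounded above, and it is bounded away from zero when $|l-a|\le\sqrt n$. The events constructed for our lower bounds all force $|l-a|=O(\sqrt t)$. We may thus work with the Poisson process, for which (5) also holds for $k\le n/2$.

**A maximal inequality.** For a region contained in $\{x\wedge y\le t\}$, with $t\ge1$, form $Z$ and $Y$ from that region alone. Put $\xi=\sup|Z|/\sqrt{2t}$. Then
$$\sup|Y|\le3\xi\sqrt t,\qquad \mathbb E[e^\xi]\le100.\tag{8}$$
Indeed, the region has mass at most $2t$. Doob's $L^2$ inequality, applied in each coordinate to $\exp(\pm Z/(2\sqrt{2t}))$, gives $\mathbb E[e^\xi]\le32e^{e-2}$. The same proof gives (8) for the white noise $W$.

**Blocks.** Fix a large $L$ and put $K_j=L^j$. Given an index $j_0$, *block* $j\ge j_0$ is the region $\{K_j<x\wedge y\le K_{j+1}\}$. Block $j_0-1$, the *core*, is the whole region $\{x\wedge y\le K_{j_0}\}$. The blocks are independent. Denote by $Y_j$ and $\xi_j$ the above quantities for block $j$, with $t=K_{j+1}$.

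Let $j\ge j_0$, with $K_j\to\infty$ and $K_j/n\to0$. The field
$$\mathcal Y_j(x,y)=K_j^{-1/2}Y_j(xK_j,yK_j)$$
then converges weakly, uniformly on compact sets, to a continuous Gaussian field with diagonal
$$G_L(s)=W\big(f_s\mathbf 1\{1<x\wedge y\le L\}\big).$$
This is the functional central limit theorem for Poisson processes. The rescaled mean measures converge by (A1), and the limit has continuous margins. Tightness follows from the independence of increments (Bickel and Wichura, 1971).

Finally, we write $B_\eta(s)=[(1-\eta)s,(1+\eta)s]^2$.

## Appendix B. Proof of Proposition 1

We first check (1). For $s\le t$, the product $f_sf_t$ takes the following values:

- $(1-\lambda)^2$ on $[0,s]^2$, of mass $\lambda s$;
- $-h_1(1-\lambda)$ on $\{x\le s<y\le t\}$, of mass $\Lambda(s,t)-\lambda s$;
- $h_1^2$ on $\{x\le s,\ y>t\}$, of mass $s-\Lambda(s,t)$.

Adding the two symmetric regions and using $h_1+h_2=\lambda$ gives (1).

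For a symmetric copula, the correlation function of $e^{-t/2}G(e^t)$ is thus
$$\exp\Big(-\frac t2-\int_0^tg\Big),\qquad g(t)=-\frac{d}{dt}\ln\big(1-\Lambda(1,e^t)\big).$$
The Ornstein–Uhlenbeck process with correlation $e^{-at}$ stays positive on $[0,t]$ with probability $\pi^{-1}\arcsin e^{-at}$. Slepian's inequality therefore gives
$$\tfrac12+\inf g\le\kappa\le\tfrac12+\sup g.$$

**Clayton copula.** Here $C(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$, so that
$$\Lambda(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta},\qquad \frac{\delta(u)}u=(2-u^\theta)^{-1/\theta},\qquad \partial_2C=(1+r)^{-1-1/\theta},$$
with $r=v^\theta(u^{-\theta}-1)$. These formulas give (A1)–(A3). For $r\in[0,2^\theta]$, the quantity $1-\partial_2C$ is $r$ times a smooth positive function of $r$, which gives (A4).

With $z=e^{-\theta t}$, we find
$$g=\frac z{(1+z)^{1+1/\theta}-(1+z)}.$$
The denominator is convex and vanishes at 0. Hence $g$ decreases in $z$, from $\theta$ at $z=0$ to $\lambda/(2(1-\lambda))$ at $z=1$.

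**Gumbel copula.** Put $\tilde u=-\ln(1-u)$, $\tilde v=-\ln(1-v)$ and $\ell=(\tilde u^\theta+\tilde v^\theta)^{1/\theta}$. The reflected copula is $C=u+v-1+e^{-\ell}$, with $\Lambda(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$. With $b=2^{1/\theta}$,
$$\frac{\delta(u)}u-\lambda=\frac{(1-u)^b-1+bu}u,\qquad H=\ell-\tilde v+(\theta-1)\ln(\ell/\tilde v).$$
The first expression is positive on $(0,1]$ and equivalent to $b(b-1)u/2$ at 0, which gives (A2). The second gives (A3), and (A4) after differentiation.

With $z=(1+e^{-\theta t})^{1/\theta}$, we find $g=(1-z^{1-\theta})/(z-1)$. By concavity of the numerator, $g$ decreases in $z$, from $\theta-1$ at $z=1$ to $\lambda/(2(1-\lambda))$ at $z=b$. ∎

## Appendix C. Proof of Theorem 1

### C.1 One Gaussian block

By the Cameron–Martin formula and Hölder's inequality, adding the drift $\varphi\,d\nu$ to $W$ changes $\sqrt{-2\ln\mathbb P(\text{event})}$ by at most $\|\varphi\|_{L^2(\nu)}$. We borrow this device from Aurzada and Dereich (2013). Our drifts are indicators of squares, for which
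$$\int_{[0,t]^2}f_s\,d\nu=\begin{cases}\lambda s-h_1\Lambda(s,t)-h_2\Lambda(t,s)\ \ge0&\text{if }s\le t,\\ \lambda(1-\lambda)t&\text{if }s\ge t.\end{cases}\tag{9}$$

**Lemma 1.** *(a) As $L\to\infty$, $\mathbb P(G_L\ge-4\ln^2L\text{ on }[1,L/2])\le L^{-\kappa+o(1)}$.*

*(b) For every $\gamma>0$, there is an $M>0$ such that, for arbitrarily large $L$,*
$$\mathbb P\big(G_L\ge-M\text{ on }[1,L],\ \ G_L\ge(M+4)\sqrt L\text{ on }[L,\infty)\big)\ge L^{-\kappa-\gamma}.$$

*Proof.* Put $\zeta(t)=t^{-1/2}\sup_s|W(f_s\mathbf 1\{x\wedge y\le t\})|$. Then $|G-G_L|\le\zeta(1)$ on $[1,L]$.

(a) By (8), $\mathbb P(\zeta(1)>\ln^2L)$ decays faster than any power of $L$. It thus suffices to consider the event that $G\ge-5\ln^2L$ on $[t,L/2]$, with $t=\ln^6L$. By (9), the drift
$$\varphi=\frac{6\ln^2L}{\lambda(1-\lambda)t}\,\mathbf 1_{[0,t]^2}$$
makes such a path positive on $[t,L/2]$, and its norm tends to 0. By scaling, positivity on this interval has probability $L^{-\kappa+o(1)}$.

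(b) Let $I$ be an interval of nonnegative integers. Cut the plane at the levels $x\wedge y=e^i$, $i\in I$. By (8), $\sum_{i\in I}\zeta(e^i)$ is at most 8 times a sum of $|I|$ independent variables $\xi$. Hence
$$\mathbb P\Big(\min_{i\in I}\zeta(e^i)>M_0\Big)\le\big(100e^{-M_0/8}\big)^{|I|}.$$

Apply this to the integers of $[0,\eta t]$ and of $[(1-\eta)t,t]$. Choose $M_0=M_0(\eta)$ so that both bounds are at most $e^{-(\kappa+1)t}$ for large $t$. By the pigeonhole principle, there are deterministic $i_1,i_2$ in these two intervals such that, with probability at least $e^{-(\kappa+o(1))t}$, $G$ is positive on $[1,e^t]$ and $\zeta(e^{i_1}),\zeta(e^{i_2})\le M_0$.

Rescale by $e^{i_1}$ and put $L=e^{i_2-i_1}\ge e^{(1-2\eta)t}$. With at least the same probability, $G_L\ge-M_0$ on $[1,L]$ and $G_L\ge-2M_0\sqrt L$ on $[L,\infty)$.

Now add the drift $cL^{-1/2}\mathbf 1_{(1,L]^2}$, where $c=(3M_0+6)/(\lambda(1-\lambda))$. Its norm is at most $c$. Replacing $[0,L]^2$ by $(1,L]^2$ changes (9) by at most 2. For large $L$, the shifted path therefore satisfies the required inequalities with $M=M_0+1$. Taking $\eta$ small concludes the proof. ∎

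### C.2 Upper bound

Fix $\omega>0$ and let $n^\omega\le k_0\le k_*n^{-\omega}$. Consider the $J$ blocks with $K_j\ge k_0$ and $K_{j+1}\le k_*/\ln n$, the first of which has index $j_0$. Then $L^J=n^{o(1)}k_*/k_0$. Call block $j$ *one-signed* if $D_k$ is positive throughout $[K_j,K_{j+1}/2]$, or negative throughout.

**Lemma 2.** *For small $\gamma>0$, $L$ large, and then $n$ large, the probability that at least $(1-\gamma)J$ of these blocks are one-signed is at most $L^{-(\kappa-O(\gamma))J}$.*

*Proof.* By (8), the blocks before $j$ contribute at most $3S_j\sqrt{K_j}$ to $|Y|$, where $S_j=\sum_{i<j}L^{(i+1-j)/2}\xi_i$. We have $\sum_jS_j\le2\sum_i\xi_i$, the last sum having $J$ terms, and
$$\mathbb P\Big(\sum_i\xi_i>J\ln^{3/2}L\Big)\le\big(100e^{-\ln^{3/2}L}\big)^J\le L^{-\kappa J}.$$
Outside this event, at most $\gamma J$ blocks have $S_j>\ln^2L$.

Suppose that (5) holds. For $k\in[K_j,K_{j+1}/2]$, later blocks do not contribute to $Y(x_k,y_k)$. The bias and the remainder in (7) are $o(\sqrt{K_j})$. For any fixed $\eta>0$, a one-signed block with $S_j\le\ln^2L$ therefore satisfies, for one choice of sign,
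$$\sup_{B_\eta(s)}(\pm\mathcal Y_j)\ge-4\ln^2L\quad\text{for all }s\in[1,L/2].$$

These events are independent over $j$, and they correspond to closed sets of paths. As $\eta\to0$, these sets decrease, for continuous paths, to the condition of Lemma 1(a) or its mirror image. For small $\eta$ and large $n$, each event thus has probability at most $L^{-\kappa+\gamma}$.

At least $(1-2\gamma)J$ of them must occur. There are at most $2^J\le L^{\gamma J}$ sets of blocks, so a union bound gives the result. ∎

If $\widehat\lambda_k>\lambda$ for all $k$, every block is one-signed. Taking $k_0=n^\omega$, with $\omega$ and $\gamma$ small, bounds the probability of this event by $k_*^{-\kappa+o(1)}$. With (6), this gives $\mathcal R_{\rm av}\le k_*^{-1-\kappa+o(1)}$.

### C.3 Lower bound

Fix $\gamma>0$, and take $M$ and a large $L$ from Lemma 1(b). Let $b(s)$ equal $0$ on $[0,1]$, $-M$ on $(1,L)$, and $(M+4)\sqrt L$ on $[L,L^2]$. Define
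$$E_j=\Big\{\xi_j\le L^{1/4},\quad \inf_{0\le s\le L^2}\ \inf_{B_\eta(s)}\big(\mathcal Y_j-b(s)\big)>-L^{-1/2}\Big\}.$$
Let $j_1$ satisfy $K_{j_1}\le k_*\ln^3n<K_{j_1+1}$.

**Lemma 3.** *Let $\eta$ be small, let $j_0$ exceed a large constant, and let $n$ be large. Then $\mathbb P(E_j)\ge L^{-\kappa-2\gamma}$ for $j_0\le j\le j_1+1$. If all these events occur and $\xi_{j_0-1}\le L^{1/4}$, then*
$$\widehat\lambda_k>\lambda+\varepsilon_n\quad\text{for }K_{j_0+1}\le k\le k_*\ln^3n.$$
*This conclusion extends down to $k\ge K_{j_0}$ if, in addition, $Y_{j_0-1}\ge(M+4)\sqrt{K_{j_0}}$ on $[1,\infty)^2$.*

*Proof.* The process $G_L$ vanishes on $[0,1]$, and the limit field is continuous. For small $\eta$, the second condition of $E_j$ thus holds for the limit field with probability at least $L^{-\kappa-\gamma}/2$. This condition is open, and $\mathbb P(\xi_j>L^{1/4})\le100e^{-L^{1/4}}$. Weak convergence gives the first claim.

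Let $K_j\le k<K_{j+1}$, with $j_0<j\le j_1$. The bounds on the $\xi_i$ imply that $|x_k-k|$ and $|y_k-k|$ are at most $c_L\sqrt{K_j}$, for a constant $c_L$. Hence $(x_k,y_k)\in B_\eta(k)$, and the remainder in (7) is at most $\sqrt{K_j}$ in absolute value. In units of $\sqrt{K_j}$, the contributions to $Y(x_k,y_k)$ are:

- zero from the blocks after $j+1$;
- at least $-1$ from block $j+1$;
- at least $-M-L^{-1/2}$ from block $j$;
- at least $M+4-L^{-1}$ from block $j-1$;
- at least $-6L^{-1/4}$ from all earlier blocks together, by (8).

Their sum exceeds 2, and the bias is nonnegative. Thus $D_k\ge\sqrt{K_j}$, so that $\widehat\lambda_k-\lambda\ge(Lk)^{-1/2}>\varepsilon_n$. For $j=j_0$, the additional hypothesis supplies the contribution of block $j-1$. ∎

It remains to handle the first thresholds. Fix $j_0$, and put $K=K_{j_0}$ and $l=\lceil(M+31)\sqrt K/(1-\lambda)\rceil$. We impose two independent conditions on the core.

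1. The region $\{x\wedge y\le1\}$ contains exactly one point in each square $((\lambda/4)^i,(\lambda/4)^{i-1}]^2$, $1\le i\le l$, and no other point.
2. The region $\{1<x\wedge y\le K\}$ has $\xi\le6$.

A square $(\lambda t/4,t]^2$ has mass at least $\lambda t/2$, and (8) gives $\mathbb P(\xi\le6)>1/2$. The two conditions thus have probability bounded away from zero as $n\to\infty$.

The $l$ points of condition 1 have ranks $(1,1),\dots,(l,l)$, so $N_k=k$ for $k\le l$. Once they are removed, the core satisfies $|Z|\le10\sqrt K$. Applying (4) to the remaining points gives, for $l<k\le K$,
$$N_k\ge l+\lambda(k-l)-30\sqrt K\ge\lambda k+\sqrt K.$$
Also, $Y_{j_0-1}\ge(1-\lambda)l-20\sqrt K\ge(M+4)\sqrt K$ on $[1,\infty)^2$. Finally, $\xi_{j_0-1}$ is bounded in terms of $M$ and $A$ only, so it is at most $L^{1/4}$ for large $L$.

By independence, Lemma 3 and (6), all the $\widehat\lambda_k$ exceed $\lambda+\varepsilon_n$ with probability at least $k_*^{-\kappa-2\gamma-o(1)}$. Since $\gamma$ is arbitrary, both lower bounds of Theorem 1 follow. ∎

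## Appendix D. Proof of Theorem 2

Take any sequence $\varepsilon\in(0,\varepsilon_n]$, write $T=T(\varepsilon)$, and fix a small $\omega>0$. Call $k$ a *hit* if $|D_k|\le\varepsilon k$. We show that hits are unlikely before $Tn^{-\omega}$, and that after $Tn^\omega$ a change of sign almost always produces one.

### D.1 Local behaviour of the counts

**Lemma 4.** *Uniformly in $j$ and in $2\le k\le2k_*$, $\mathbb P(N_k=j)=O(k^{-1/2}\ln^2k)$.*

*Proof.* Put $k_\pm=(1\pm\eta)k$. Let $P_0,P_1,P_2$ be the counts in $[0,k_-]^2$, $[0,k_-]\times(k_+,\infty)$ and $(k_+,\infty)\times[0,k_-]$. They are independent Poisson variables. Since $0<\lambda<1$, their means are of order $k$ when $\eta$ is small.

Outside an event of probability $O(1/k)$, both $x_k$ and $y_k$ lie in $(k_-,k_+)$, and each count is within $\sqrt k\ln k$ of its mean. Then $N_k-P_0$ is a function of $P_0+P_1$, of $P_0+P_2$, and of the points outside the three regions. Given those points, only $O(k\ln^2k)$ triples $(P_0,P_1,P_2)$ yield $N_k=j$. Each has probability $O(k^{-3/2})$. ∎

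**Lemma 5.** *One can write $N_k-N_{k-1}=\chi_{2k-1}+\chi_{2k}$, for indicators $\chi_i$ adapted to a filtration, with the following property. Outside a negligible event, for all $n^\omega\le k\le2k_*$, the conditional means of $\chi_{2k-1}$ and $\chi_{2k}$ given the past are $h_1+O(k^{-1/2}\ln n)$ and $h_2+O(k^{-1/2}\ln n)$.*

*Proof.* Reveal $x_1,y_1,x_2,y_2,\dots$ in this order. Just after each coordinate, reveal whether the other coordinate of the same point has already been seen and, if so, which one it is. Let the $\chi_i$ indicate these matches. The first $2k$ of them sum to $N_k$.

Suppose that the exploration has reached $(x,y)$. The density of the configuration factorizes. Conditionally, the points in $(x,\infty)\times(y,\infty)$ still form a Poisson process. Independently, the hidden partners of the unmatched coordinates follow their conditional laws, truncated to $(x,\infty)$ or $(y,\infty)$.

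The next abscissa is thus the first of several independent clocks. Given that it equals $t$, it is a match with probability
$$\frac{\Psi(t,y)}{\Psi(t,y)+1-\partial_1\Lambda_n(t,y)},\qquad \Psi(t,y)=\sum_{\substack{\text{points }(x',y')\\ x'\ge t,\ y'\le y}}\psi(t,y'),$$
where $\psi(t,y')=n^{-1}\partial_1H(t/n,y'/n)$ is the conditional hazard rate. By (5), we only need to consider $t$ and $y$ within $2\sqrt k\ln n$ of $k$. For such deterministic values,
$$\mathbb E[\Psi(t,y)]=\int_0^y\psi(t,y')\big(1-\partial_2\Lambda_n(t,y')\big)dy'=\partial_1\Lambda_n(t,y)=h_1+O(k^{-1/2}\ln n).$$
The last step uses (A3) and $(k/n)^\rho=O(k^{-1/2})$.

By (A4), $\psi\le A/t$. Bernstein's inequality then gives $|\Psi-\mathbb E\Psi|\le k^{-1/2}\ln n$ at all the relevant integer points $(t,y)$, outside a negligible event. Outside another such event, every strip of unit width contains at most $\ln^2n$ points. Since $|\partial_t\psi|\le A/t^2$, rounding $t$ and $y$ changes $\Psi$ by $O(k^{-1}\ln^2n)$. Ordinates are treated in the same way. ∎

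Whenever one of these conditional means is out of range, redraw the indicator independently with mean $h_1$ or $h_2$. This alters the sequence only on a negligible event, so we may assume that the bounds hold surely. Two consequences follow.

First, by Azuma's inequality, outside a negligible event,
$$|D_{k'}-D_k|=O\big(\sqrt{k'-k}\,\ln n\big)\quad\text{for }n^\omega\le k<k'\le2k_*.\tag{10}$$

Second, let $(S_i)$ be a random walk whose steps are sums of two independent Bernoulli variables with means $h_1$ and $h_2$. Given the past at a stopping rank $\tau\in[n^\omega,k_*]$, and for $m\le\tau$, the chain rule for relative entropy gives
$$\mathrm{KL}\big((N_{\tau+i}-N_\tau)_{i\le m}\ \big\|\ (S_i)_{i\le m}\big)=O(m\ln^2n/\tau).\tag{11}$$

### D.2 Before the threshold $T$

**Lemma 6.** *Let $K=\min(T,k_*)n^{-\omega}$. The probability of a hit in $[1,K]$ tends to zero.*

*Proof.* A fraction other than $p/q$ that lies within $\varepsilon$ of $\lambda$ has a denominator of at least
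$$\frac1{q(\Delta+\varepsilon)}\ge\frac{\varepsilon^{-1/3}}2.\tag{12}$$

*Case $T\le\varepsilon^{-2/3}$.* By (12) and the definition of $T$, every fraction within $\varepsilon$ of $\lambda$ has a denominator of at least $\sqrt T/2$. Count the nonzero lattice points $(k,j)$ in the triangle $\{k\le Q,\ |j-\lambda k|\le\varepsilon k\}$, whose area is $\varepsilon Q^2$. If they lie on one line through the origin, there are at most $2Q/\sqrt T$ of them. Otherwise, Pick's theorem bounds their number by $4\varepsilon Q^2$.

Summing Lemma 4 over dyadic ranges of $k$ bounds the probability of a hit by
$$O\big((\sqrt{K/T}+\varepsilon K^{3/2})\ln^2n\big)=o(1).$$

*Case $T>\varepsilon^{-2/3}$.* Now $\Delta>\varepsilon$, $T=1/(q\sqrt{\varepsilon\Delta})$, and $q^2\Delta<\varepsilon^{1/3}$. At a hit $k\le K$, the integer $a=|qN_k-pk|$ satisfies
$$|a-kq\Delta|\le kq\varepsilon,\qquad 1\le a\le2Kq\Delta\le2n^{-\omega}\sqrt{\Delta/\varepsilon}.$$
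We may therefore assume that $\varepsilon/\Delta\le1/2$. The possible hits with a given $a$ lie in an interval around $k_a=a/(q\Delta)$, of length $O(k_a\varepsilon/\Delta)$. By (12), they exceed $n^\omega$ when $\omega$ is small.

A hit has $|D_k|\le\varepsilon T\le1$. By (10), it forces $|D|=O(1+\sqrt{k_a\varepsilon/\Delta}\,\ln n)$ at the first integer of its interval. By Lemma 4, this has probability $O\big((k_a^{-1/2}+\sqrt{\varepsilon/\Delta})\ln^3n\big)$. The sum over $a$ is
$$O\big((q\Delta\sqrt K+Kq\sqrt{\varepsilon\Delta})\ln^3n\big).$$
It tends to zero, because $Kq\sqrt{\varepsilon\Delta}\le n^{-\omega}$ and $(q\Delta)^2K\le n^{-\omega}q\Delta^{3/2}\varepsilon^{-1/2}\le n^{-\omega}$. ∎

### D.3 After the threshold $T$

**Lemma 7.** *Let $\tau\in[Tn^\omega,k_*]$ be a stopping rank with $|D_\tau|\le1$, and let $m=\lceil Tn^{\omega/2}\rceil$. Given the past at $\tau$, the probability of a hit in $[\tau,\tau+m]$ tends to one uniformly.*

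*Proof.* If $\varepsilon\tau\ge1$, then $\tau$ is itself a hit, so assume that $\varepsilon\tau<1$. By (11) and Pinsker's inequality, we may replace $N_{\tau+i}-N_\tau$ by $S_i$. Let $\sigma^2$ be the variance of one step. The local limit theorem (Petrov, 1975, Chapter VII) gives
$$\mathbb P(S_i=j)=(2\pi\sigma^2i)^{-1/2}+O(1/i)\quad\text{for }|j-\lambda i|\le3.\tag{13}$$

In each case below, we choose a target set consisting of hits. We show that the expected number of visits in $m$ steps is $(1+o(1))\Gamma$, with the same $\Gamma\to\infty$ from the initial state and from any state of the target. By the Markov property at the first visit, the probability of a visit is then at least
$$\frac{(1+o(1))\Gamma}{1+(1+o(1))\Gamma}\to1.$$

*Case $\Delta\le\varepsilon$.* The target is $N_k/k=p/q$. It is accessible at the times of one residue class modulo $q$. Over this class,
$$\sum_{i\le m}i^{-1/2}=2\sqrt m/q+O(1).$$
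Since $\sqrt m/q\ge n^{\omega/4}$, the total error $O(\ln m)$ coming from (13) is of smaller order.

*Case $\Delta>\varepsilon$.* The target is $|D_k|\le w$, where $w=\min(\varepsilon Tn^\omega,1/4)$. Starting from $D=z$ with $|z|\le1$, we must evaluate $\Sigma=\sum i^{-1/2}$, taken over the integer pairs $(i,j)$ with $1\le i\le m$ and $|z+j-\lambda i|\le w$.

Group these pairs by the value of $a=qj-pi$. For each $a$, the index $i$ runs over one residue class modulo $q$ in the interval
$$I_a=\{t:\ |z+a/q-(\lambda-p/q)t|\le w\}.$$
These intervals have length $2w/\Delta$, and they are successive translates by $1/(q\Delta)$.

Replace the sum over each class by $q^{-1}\int_{I_a\cap[1,m]}t^{-1/2}dt$. The error is at most the largest value of the integrand on that interval. These errors add up to $O(1+wq+q\Delta\sqrt m)$.

The number of intervals covering $t$ is periodic in $t$, with mean $2wq$. Its deviation from the mean is at most 1, and the integral of this deviation over any interval is at most $2w/\Delta$ in absolute value. Integration by parts therefore gives
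$$\Sigma=4w\sqrt m+O\Big(1+wq+q\Delta\sqrt m+q^{-1}\sqrt{w/\Delta}\Big).$$

We have $T\ge\varepsilon^{-2/3}$ and $w\ge\varepsilon T/4$, so $w\sqrt m\ge n^{\omega/4}/4$. The last three error terms are also $o(w\sqrt m)$, because
$$\frac q{\sqrt m}\le n^{-\omega/4},\qquad \frac{q\Delta}w\le\max\big(n^{-\omega},4\varepsilon^{1/3}\big),\qquad \frac1{q\sqrt{\Delta wm}}\le\frac{2n^{-\omega/4}}{Tq\sqrt{\varepsilon\Delta}}\le2n^{-\omega/4}.$$
These estimates are uniform in $z$, and (13) concludes the proof. ∎

### D.4 Conclusion

**Upper bound.** If $T>k_*n^{-2\omega}$, we bound the probability by 1. Otherwise, use the blocks of Lemma 2 with $k_0=Tn^\omega$.

The increments of $D_k$ are at most 2 in absolute value. A block that is not one-signed therefore contains a first $\tau\in[K_j,K_{j+1}/2]$ with $|D_\tau|\le1$. Say that it *fails* if there is no hit in $[\tau,\tau+m]$. This is decided before rank $K_{j+1}$. By Lemma 7 and successive conditioning, the probability of at least $\gamma J$ failures is at most $2^J(o(1))^{\gamma J}\le L^{-\kappa J}$.

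If there is no hit at all, every block either is one-signed or fails. By Lemma 2, this has probability at most $n^{o(1)}(Tn^\omega/k_*)^{\kappa-O(\gamma)}$.

**Lower bound.** Let $K$ be as in Lemma 6. If $K\le n^\omega$, Theorem 1 gives the required bound up to a factor $n^{-O(\omega)}$. Otherwise, use Lemma 3 with $K_{j_0+1}\le K<K_{j_0+2}$.

The event $\{\xi_{j_0-1}\le L^{1/4}\}\cap E_{j_0}\cap E_{j_0+1}$ has probability bounded away from zero. By Lemma 6, this remains true if we also require that there be no hit in $[1,K_{j_0+1}]$. On that event, $x_k$ and $y_k$ are below $K_{j_0+2}$ for these $k$. The added requirement thus depends only on the blocks up to $j_0+1$.

Intersect with the independent events $E_j$, $j_0+2\le j\le j_1+1$. By Lemma 3 and (6), there is no hit at all with probability at least $n^{-o(1)}(K/k_*)^{\kappa+2\gamma}$.

Letting $\gamma$ and $\omega$ tend to zero proves the first statement. It is uniform because the sequence $\varepsilon$ was arbitrary.

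**Mean squared error.** Put $d=\min_k|\widehat\lambda_k-\lambda|$. Markov's inequality gives the lower bound in (2). For the upper bound, write $\mathbb E[d^2]=\int2\varepsilon\,\mathbb P(d>\varepsilon)\,d\varepsilon$. By (6), the range $\varepsilon>\varepsilon_n$ contributes at most $n^{o(1)}\varepsilon_n^2\,\mathbb P(d>\varepsilon_n)$, plus a negligible term. For a large constant $c$, the range $\varepsilon<n^{-c}$ contributes less than $\varepsilon_n^2k_*^{-\kappa}$. The rest consists of $O(\ln n)$ dyadic intervals, each bounded by the right-hand side of (2). ∎

## Appendix E. Proof of Proposition 2

If $T(\varepsilon)=\varepsilon^{-\beta+o(1)}$ and $\varepsilon=k_*^{-x}$, the corresponding term of (2) has exponent $2x+\kappa(1-\beta x)_+$. For $0<\beta\le1$,
$$\inf_{x>1/2}\big\{2x+\kappa(1-\beta x)_+\big\}=\min\Big(\frac2\beta,\ 1+\kappa\Big(1-\frac\beta2\Big)\Big).\tag{14}$$

(a) For small $\varepsilon$, $p/q=\lambda$ and $T(\varepsilon)$ is constant.

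(b) Let $\mu'>\mu$. Since $q\to\infty$ as $\varepsilon\to0$, eventually $\Delta\ge q^{-\mu'}$. If $\Delta\le\varepsilon$, this gives $\varepsilon^{-2/\mu'}\le T\le\varepsilon^{-2/3}$. If $\Delta>\varepsilon$, it gives
$$\frac1{q\sqrt{\varepsilon\Delta}}\le\varepsilon^{-1/2}\Delta^{1/\mu'-1/2}\le\varepsilon^{-(1-1/\mu')}.$$
Hence $T(\varepsilon)=\varepsilon^{-2/3+o(1)}$ when $\mu\le3$, and (14) applies with $\beta=2/3$.

(c) The same inequalities, or $T\le1/\varepsilon$ when $\mu=\infty$, give $T(\varepsilon)\le\varepsilon^{-\beta-o(1)}$.

Conversely, take reduced fractions $p/q$ at distances $\Delta\to0$ from $\lambda$, with $q=\Delta^{-1/\mu+o(1)}$. Put $\varepsilon=\Delta/2$. Then $\|q\lambda\|\le\varepsilon^{1/3}$, whereas $\|q'\lambda\|\ge1/q-q\Delta>\varepsilon^{1/3}$ for $1\le q'<q$. So $p/q$ is the fraction that defines $T(\varepsilon)$, and
$$T(\varepsilon)\ge\frac1{2q\varepsilon}=\varepsilon^{-\beta+o(1)}.\tag{15}$$
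For any $x>1/2$, we can choose sample sizes such that $\varepsilon=k_*^{-x+o(1)}$. Equation (14) then gives the lower limit. ∎

## Appendix F. Proof of Theorem 3

By Proposition 1, Theorems 1 and 2 apply along every convergent sequence $\theta_n\to\theta$ in $\Theta$. Since $T(\varepsilon)\le1/\varepsilon$, equation (14) with $\beta=1$ gives $\mathcal R_{\rm sel}\le n^{-e_{\rm sel}(\theta)+o(1)}$ along such a sequence. By compactness, $\sup_\Theta\mathcal R_{\rm sel}\le n^{-e+o(1)}$.

For the converse, fix $\theta\in\Theta$ and $x>1/2$, and put $\varepsilon=n^{-xe_0(\theta)}$. The map $\theta\mapsto\lambda$ is continuous and strictly increasing. We can thus choose reduced fractions $p/q\to\lambda(\theta)$ with $q=n^{o(1)}$, and parameters $\theta_n\in\Theta$ with $\lambda(\theta_n)=p/q+2\varepsilon$. Then $\theta_n\to\theta$ and, as in (15), $T(\varepsilon)=\varepsilon^{-1+o(1)}$. Applying (2) and optimizing over $x$ and $\theta$ gives $\sup_\Theta\mathcal R_{\rm sel}\ge n^{-e-o(1)}$. This lower bound holds for every selection.

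It remains to attain it without knowing $\lambda$. Kendall's tau equals $\theta/(\theta+2)$ for the Clayton copula and $1-1/\theta$ for the Gumbel copula. On $\Theta$, $\lambda$ is therefore a Lipschitz function of tau. The empirical tau is an unbiased U-statistic with a bounded kernel, so its variance is $O(1/n)$ uniformly. Projecting it onto the admissible range and inverting gives an estimator $\widetilde\lambda$ with $\sup_\Theta\mathbb E[(\widetilde\lambda-\lambda)^2]=O(1/n)$.

Let $\widehat k$ minimize $|\widehat\lambda_k-\widetilde\lambda|$. Then
$$|\widehat\lambda_{\widehat k}-\lambda|\le\min_k|\widehat\lambda_k-\lambda|+2|\widetilde\lambda-\lambda|,$$
so the MSE of this selection is at most $2\mathcal R_{\rm sel}+O(1/n)$.

For averages, Theorem 1 and compactness give $\sup_\Theta\mathcal R_{\rm av}=n^{-\inf_\Theta e_{\rm av}+o(1)}$. The point of $[\min_k\widehat\lambda_k,1]$ nearest to $\widetilde\lambda$ is an average, and its MSE is at most $2\mathcal R_{\rm av}+O(1/n)$. ∎
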